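# A Pigeonhole Proof of Finite-Time Convergence for Distributed Mixed Integer Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the constraints of a Mixed Integer Linear Program are spread over a network, the agents can solve it by generating cutting planes and exchanging bases. Testa, Rucco and Notarstefano designed such an algorithm, DiMILP. Their main theorem states that, if the optimal cost is integer and the network is jointly strongly connected, all agents reach the lexicographically minimal optimal solution in finitely many rounds. In this paper we give a short, self-contained proof of this theorem. Each round in which an agent generates a Gomory cut receives a label from a finite set, and no agent can use a label twice. The network therefore handles finitely many constraints, and monotonicity completes the proof. No limit, ratio test or coordinate-by-coordinate stabilization enters the convergence argument. It also bounds the number of cuts per agent independently of the network.

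## I. Introduction

Mixed Integer Linear Programs (MILPs) model control problems that combine discrete and continuous decisions, such as assigning tasks to vehicles and planning their paths. In a network, each agent may know only a few of the constraints. For this setting Testa, Rucco and Notarstefano [1] introduced the DiMILP algorithm and stated its finite-time convergence, deferring the proofs. In this paper we prove their theorem by an elementary counting argument.

The related literature falls into two groups: finiteness proofs for centralized cutting plane methods, and distributed methods based on constraint exchange.

In the first group, lexicographic optimization combined with cuts from the first fractional variable is due to Gomory [3]. The view of such cuts as intersection cuts, which underlies our Lemma 3.2, is due to Balas [4]. Lee and Wiegele [5] give a short finiteness proof for a mixed integer Gomory method, and Lee [6] has recently obtained finite Gomory methods that allow any finite pivoting rule. For pure integer programs, the idea of bounding the number of cuts by counting integer prefixes goes back to Nourie and Venta [7]; see also [8]. Finite methods with other cuts appear in [9] and [10].

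In the second group, Notarstefano and Bullo [11] show that agents exchanging bases from a fixed finite set of constraints agree on the optimum in finite time. Our last step is their argument. The closest work is the journal version [2] of [1], which uses intersection cuts to prove convergence of a variant with one linear program (LP) per round.

The contribution of this paper is a direct reduction of the theorem of [1] to the case of finitely many constraints. After a cut on the $k$-th variable, the agent moves to a point whose $k$-th coordinate is integer. In lexicographic order, this point lies between the current LP solution and every later one. This alone prevents the agent from cutting twice at the same integer prefix.

The ingredients are classical, and the gain lies in the steps that are no longer needed.

- The plan of proof in [2, Sec. IV] is to show that costs and states settle, assuming that cost-based cuts stop, then to prove consensus under the same assumption, and then to deduce the theorem. Here the cost is just coordinate number zero, and no conditional statement is needed. (Our comparison with [2] concerns this plan, not the length of its individual steps.)
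- The centralized proof in [5, Lemma 9, Prop. 10] computes the first pivot and analyzes signs to find the direction in which the cut variable moves. We do not need the direction.
- The proof of [5, Thm. 12] also places an integer between two fractional values. It does so after waiting for all earlier coordinates to become constant and passing to subsequences. We compare any two rounds with the same prefix, so nothing has to settle first.

Section II fixes the problem and the network model, and Section III proves the two facts we need about Gomory cuts. Section IV recalls the algorithm and proves the theorem. A small example follows in Section V, and Section VI concludes.

## II. Problem Set-up

We consider the MILP

$$
\min_z\ c^\top z\quad\text{subj. to}\quad a_i^\top z\le b_i,\ \ i=1,\dots,n,\qquad z\in\mathbb Z^{d_Z}\times\mathbb R^{d_R},
\tag{1}
$$

with real data and $d=d_Z+d_R$. Its feasible set is denoted by $S$.

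*Notation.* For $z\in\mathbb R^d$ we write $z_0:=c^\top z$. We write $z\preceq w$ if $(z_0,z_1,\dots,z_d)$ is lexicographically at most $(w_0,w_1,\dots,w_d)$. This is a total order, compatible with addition and with multiplication by positive scalars. The least point of a set $Q$, when it exists, is its *lex-optimal* point and is denoted by $\min Q$. We use three immediate properties of the order.

- **(O1)** If $Q\subseteq Q'$, then $\min Q'\preceq\min Q$.
- **(O2)** The least point of a polyhedron is a vertex, because for $u\ne0$ one of $z\pm u$ strictly precedes $z$.
- **(O3)** If $v\preceq q\preceq w$ and $v_j=w_j$ for $0\le j<k$, then $q$ shares these entries, and so $v_k\le q_k\le w_k$.

We use the same symbol for a list of inequalities and for its solution set. A *basis* is a list $B=\{A_Bz\le b_B\}$ of $d$ inequalities with $A_B$ invertible and $\min B=A_B^{-1}b_B$.

As in [1], the agents have a solver LPlexsolv. Given a list $Q$, it returns $\min Q$ and a basis $B$, taken from the list, with $\min B=\min Q$. The routine Pivot does the same for a basis with at most one added inequality. The Appendix recalls the standard reason why these outputs exist for every feasible list that occurs below.

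The constraints of (1) are distributed among agents $1,\dots,N$, each constraint being known to at least one agent. At round $t\in\{0,1,\dots\}$, agent $i$ hears from its in-neighbors $N_i(t)$ in a digraph $\mathcal G_c(t)$. The network is *jointly strongly connected* if $\bigcup_{\tau\ge t}\mathcal G_c(\tau)$ is strongly connected for every $t$.

## III. Cutting Planes for Mixed Integer Linear Programs

### A. Cost-based cuts

The algorithm uses a bounding box $H_M:=[-M,M]^d$ with $M>0$. The following assumption stands throughout.

**Assumption 3.1 (Integer optimal cost and large box).** The point $z^\star:=\min S$ exists, its cost $J^\star:=z^\star_0$ is integer, and $z^\star\in H_M$. □

These are the hypotheses of [1]. In particular, $z^\star\in H_M$ says exactly that adding the box does not change the lex-optimal solution. Boundedness of the original polyhedron, also assumed in [1], will not be needed.

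The *cost-based cut* at a point $w$ is $\{z:\ z_0\ge\lceil w_0\rceil\}$. Since $J^\star$ is integer, it contains $z^\star$ whenever $w\preceq z^\star$.

### B. Mixed Integer Gomory cuts

Let $B$ be a basis and $v=\min B$. Suppose that $v_k\notin\mathbb Z$ for some $1\le k\le d_Z$, and put $f:=v_k-\lfloor v_k\rfloor$ and $\bar a_\ell:=[A_B^{-1}]_{k\ell}$. The slacks $s:=b_B-A_Bz$ are affine coordinates on $\mathbb R^d$, in which

$$
B=\{s\ge0\},\qquad v_k-z_k=\sum_{\ell=1}^d\bar a_\ell s_\ell .
\tag{2}
$$

The Mixed Integer Gomory (MIG) cut on the $k$-th variable is

$$
h_{\rm mig}:=\Big\{\sum_{\ell=1}^d\gamma_\ell s_\ell\ge1\Big\},\qquad
\gamma_\ell:=\max\Big\{\frac{\bar a_\ell}{f},\ \frac{\bar a_\ell}{f-1}\Big\}.
\tag{3}
$$

This is inequality (4) of [1] divided by $f$. The routine MIGoracle$(v,B)$ returns this cut for the first $k\in\{1,\dots,d_Z\}$ with $v_k\notin\mathbb Z$. If there is no such $k$, it returns no constraint.

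**Lemma 3.2 (MIG cuts).**

i) Every $z\in B$ with $z_k\in\mathbb Z$ lies in $h_{\rm mig}$.

ii) Every vertex $q$ of $B\cap h_{\rm mig}$ has $q_k\in\mathbb Z$. By (O2), this applies to $\min(B\cap h_{\rm mig})$.

*Proof.* i) If $z_k\in\mathbb Z$, the sum in (2) is either at least $f$ or at most $f-1$. Dividing by $f$ or by $f-1<0$, respectively, and using $s\ge0$ gives (3).

ii) At a vertex, at least $d$ of the $d+1$ inequalities are tight, and $s=0$ violates the cut. So the cut is tight and exactly one slack is nonzero, say $s_\ell=1/\gamma_\ell$. By (2), $v_k-q_k=\bar a_\ell/\gamma_\ell\in\{f,f-1\}$. ∎

## IV. Distributed MILP

### A. Algorithm description

Let $h^{[i]}$ consist of the constraints of agent $i$ together with those of $H_M$. The state of the agent is a basis $B^{[i]}(t)$ and its least point $z^{[i]}(t)$. We restate the algorithm of [1], writing $v^{[i]}(t)$ for the intermediate point called $z_{LP}$ there.

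**Algorithm 1 (DiMILP [1], agent $i$).**

*Initialization:* $(z^{[i]}(0),B^{[i]}(0))=\text{LPlexsolv}(h^{[i]})$.

*Evolution at round $t$:*

$$
\begin{aligned}
h_c&=\{z:\ z_0\ge\lceil z^{[i]}_0(t)\rceil\},\\
H_{tmp}&=\Big(\bigcap_{j\in N_i(t)\cup\{i\}}B^{[j]}(t)\Big)\cap h^{[i]}\cap h_c,\\
(v^{[i]}(t),B_{LP})&=\text{LPlexsolv}(H_{tmp}),\\
h_{\rm mig}&=\text{MIGoracle}(v^{[i]}(t),B_{LP}),\\
(z^{[i]}(t+1),B^{[i]}(t+1))&=\text{Pivot}(B_{LP}\cap h_{\rm mig}).
\end{aligned}
$$

Note that $v^{[i]}(t)\in h^{[i]}\subseteq H_M$ at every round.

### B. Algorithm analysis

We first show that the iterates increase and never pass $z^\star$. We then count the MIG cuts, and finally deduce the theorem. Only the last step uses connectivity.

**Lemma 4.1 (Monotonicity).** For all $i$, all $t$ and all $j\in N_i(t)\cup\{i\}$,

$$
z^{[j]}(t)\ \preceq\ v^{[i]}(t)\ \preceq\ z^{[i]}(t+1)\ \preceq\ z^\star .
\tag{4}
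$$

*Proof.* We claim that $z^\star$ satisfies every constraint that ever appears. This holds for the initial constraints. If it holds before round $t$, then $z^{[i]}(t)=\min B^{[i]}(t)\preceq z^\star$, so $z^\star\in h_c$. Hence $z^\star\in H_{tmp}\subseteq B_{LP}$, and Lemma 3.2 i) gives $z^\star\in h_{\rm mig}$.

The claim shows that every LP is feasible, and it gives the last inequality of (4). The first two follow from (O1), since $H_{tmp}\subseteq B^{[j]}(t)$ and $B_{LP}\cap h_{\rm mig}\subseteq B_{LP}$. ∎

**Lemma 4.2 (Finitely many cuts).** Each agent generates finitely many MIG cuts.

*Proof.* Fix an agent and drop its index. Suppose that it generates a MIG cut at round $t$. Let $k\in\{0,1,\dots,d_Z\}$ be the first index, the cost included, with $v_k(t)\notin\mathbb Z$. Give the round the label

$$
\big(v_0(t),\ \dots,\ v_{k-1}(t),\ \lfloor v_k(t)\rfloor\big)\in\mathbb Z^{k+1}.
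$$

Since $v(t)\in H_M$, only finitely many labels are possible. It suffices to show that none is used twice.

Suppose that rounds $t<t'$ have the same label, and therefore the same $k$. By (4),

$$
v(t)\preceq z(t+1)\preceq z(t')\preceq v(t').
$$

If $k=0$, the cost-based cut of round $t'$ gives
$$v_0(t)\le\lceil z_0(t')\rceil\le v_0(t').$$
If $k\ge1$, the cut of round $t$ is on the $k$-th variable, so $z_k(t+1)\in\mathbb Z$ by Lemma 3.2 ii), and (O3) gives
$$v_k(t)\le z_k(t+1)\le v_k(t').$$
In both cases an integer lies between $v_k(t)$ and $v_k(t')$. This is impossible, because they are non-integers with the same floor. ∎

We can now prove the main theorem of [1].

**Theorem 4.3 (DiMILP convergence).** Let Assumption 3.1 hold, and let the agents run DiMILP over a jointly strongly connected network. Then there is a finite $T$ such that $z^{[i]}(t)=z^\star$, and hence $c^\top z^{[i]}(t)=J^\star$, for all agents $i$ and all $t\ge T$.

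*Proof.* By (4), the right-hand side of each cost-based cut of agent $i$ is an integer between $z^{[i]}_0(0)$ and $J^\star$. Together with Lemma 4.2, this shows that the whole run involves finitely many constraints, and hence finitely many bases. Each nondecreasing sequence $z^{[i]}(t)=\min B^{[i]}(t)$ thus takes finitely many values. So there is a $T$ after which each of them is constant, say $z^{[i]}(t)=\bar z^{[i]}$ for $t\ge T$.

By (4), every edge $(j,i)$ of $\bigcup_{t\ge T}\mathcal G_c(t)$ gives $\bar z^{[j]}\preceq\bar z^{[i]}$. This digraph is strongly connected, so all the $\bar z^{[i]}$ equal one point $\bar z$. Again by (4),

$$
v^{[i]}(T)=z^{[i]}(T+1)=\bar z\preceq z^\star\qquad\text{for all } i.
$$

In particular, $\bar z$ lies in every $h^{[i]}$. Its coordinates $\bar z_1,\dots,\bar z_{d_Z}$ are integer, since otherwise the pivot of round $T$ would have changed one of them, by Lemma 3.2 ii). Thus $\bar z\in S$ and $\bar z\preceq z^\star=\min S$, so $\bar z=z^\star$. ∎

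The same argument gives two further results.

**Remark 4.4 (Explicit bounds).** The first entry of a label has at most $2M\|c\|_1+2$ possible values. Each of the other $d_Z$ positions is either absent or takes one of at most $2M+2$ values. The number $K$ of labels therefore satisfies

$$
K\le(2M\|c\|_1+2)\,(2M+3)^{d_Z}.
$$

Each agent generates at most $K$ MIG cuts, whatever the network and the constraint data. There are also at most $K$ distinct cost-based cuts, so the run involves at most $m:=n+2d+(N+1)K$ constraints.

Suppose, in addition, that the union of the digraphs over any $L$ consecutive rounds is strongly connected. Each $z^{[i]}$ changes fewer than $\binom md$ times. So among the first $N\binom md$ disjoint blocks of $L$ rounds there is one in which no $z^{[i]}$ changes. The proof of Theorem 4.3, from its second paragraph on, applies to that block. By (4) the agents then stay at $z^\star$, so one may take $T\le LN\binom md$. □

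**Remark 4.5 (The variant in [2]).** In the algorithm INT-DiCUT-MILP of [2], both cuts are generated at $z^{[i]}(t)$ and added to $H_{tmp}$, and $z^{[i]}(t+1)=\min H_{tmp}$. Define $q^{[i]}(t):=\min(B^{[i]}(t)\cap h_{\rm mig})$, a point that the agent need not compute. As in Lemma 4.1,

$$
z^{[i]}(t)\preceq q^{[i]}(t)\preceq z^{[i]}(t+1)\preceq z^\star,\qquad z^{[j]}(t)\preceq z^{[i]}(t+1)\quad\text{for } j\in N_i(t).
$$

Label the rounds using $z^{[i]}(t)$, which now lies in $h^{[i]}$. The separating integer is $\lceil z_0^{[i]}(t)\rceil$ if $k=0$ and $q^{[i]}_k(t)$ if $k\ge1$. The rest of the proof carries over with $q^{[i]}(t)$ as the pivoted point, which proves [2, Thm. 3.2] as well. □

## V. Numerical Example

A small instance, which can be checked by hand, illustrates the labels. We minimize $y$ over $(x,y)\in\mathbb Z\times\mathbb R$, with $M=2$ and two agents that exchange bases at every round. Agent 1 knows $y\ge1-2x$ and $y\le2$, and agent 2 knows $y\ge4x-2$. The optimum is $z^\star=(0,1)$. The initial points are $(3/2,-2)$ and $(-2,-2)$, respectively.

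| Round $t$ | Agent $i$ | $v^{[i]}(t)$ | Label | MIG cut | $z^{[i]}(t+1)$ |
|---|---|---|---|---|---|
| 0 | 1 | $(3/2,-2)$ | $(-2,1)$ | $x+y\ge0$ | $(2,-2)$ |
| 0 | 2 | $(1/2,0)$ | $(0,0)$ | $y\ge x+1$ | $(0,1)$ |
| 1 | 1, 2 | $(0,1)$ | none | none | $(0,1)$ |

At round 0, agent 1 rounds $x$ up at constant cost, while agent 2 rounds $x$ down and raises the cost. Lemma 4.2 treats the two moves alike, since it uses only that the new value of $x$ is integer.

## VI. Conclusion

We gave an elementary proof that DiMILP reaches the lex-optimal solution in finitely many rounds, under the hypotheses of [1]. A pivot makes the cut variable integer, so no agent cuts twice at the same integer prefix. The run then involves finitely many constraints, and monotonicity forces agreement on the optimum. The count also bounds the number of cuts and, under uniform connectivity, the number of rounds.

## Appendix: Lexicographic Linear Programs

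The outputs of LPlexsolv and Pivot are part of the specification in [1]. For completeness we verify that they exist, by the usual lexicographic dual simplex argument.

Let $B$ be a basis, let $v=\min B$, and let $r^1,\dots,r^d$ be the columns of $-A_B^{-1}$. Then $z=v+\sum_\ell s_\ell r^\ell$, and $r^\ell\succ0$ because $v+r^\ell\in B$.

Let $h$ be an inequality violated by $v$, with $B\cap h\neq\emptyset$. After scaling, it reads $\gamma^\top s\ge1$ with some $\gamma_\ell>0$. Let $q=v+r^p/\gamma_p$ be the least of the points $v+r^\ell/\gamma_\ell$ with $\gamma_\ell>0$. Then $q\succ v$, and $r^\ell\succeq\gamma_\ell(q-v)$ for every $\ell$, with equality for $\ell=p$.

Let $B'$ be obtained from $B$ by replacing its $p$-th inequality with $h$. Every $z\in B'$ satisfies

$$
z-v=\sum_\ell s_\ell r^\ell\ \succeq\ (\gamma^\top s)(q-v)\ \succeq\ q-v .
$$

The inequalities of $B'$ have independent normals and are tight at $q$, so $B'$ is a basis with least point $q$. Since $q\in B\cap h\subseteq B'$, we also have $q=\min(B\cap h)$. Thus a single exchange implements Pivot.

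Now let $Q$ be a feasible finite list that contains a basis. Repeat the exchange while some inequality of $Q$ is violated. The least point strictly increases and there are finitely many bases, so the process stops, at a basis with least point $\min Q$. Every list passed to LPlexsolv in Algorithm 1 contains a basis, namely the $d$ facets of $H_M$ through its least corner.
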